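# Minimax Prediction of Unknown Gaussian State-Space Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well the next observation of a stationary Gaussian state-space model can be predicted from one trajectory of length $n$ when all the parameters are unknown. No stability margin, observability condition or bound on the parameters is assumed. For a hidden state of dimension $d\ge2$, the minimax Kullback–Leibler risk is asymptotically $\lfloor d/2\rfloor\log n/n$, whatever the number $m$ of outputs. For $d=1$ it is of order $\log\log n/n$. The logarithm is thus paid once per hidden frequency, whereas in finite hidden Markov models it is paid once per parameter. The upper bound is non-asymptotic, and its dependence on $m$ and $d$ is optimal up to a factor $\log(m+\log n)$. It is attained by aggregating the Kalman recursions that fit a short initial segment of the data.

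## 1. Introduction

The purpose of this paper is to compute the statistical cost of not knowing the Kalman filter. We observe $y_1^n=(y_1,\dots,y_n)$, $y_t\in\mathbb R^m$, generated by a stationary Gaussian state-space model with hidden state in $\mathbb R^d$ (see Section 2.1). A predictor is a conditional density $q$ for the next observation. It is compared with the true conditional density $p$, which the Kalman filter computes from the true parameters. The minimax risk is
$$
R_n(m,d)=\inf_q\,\sup_P\ \mathbb E_P\log\frac{p(y_{n+1}\mid y_1^n)}{q(y_{n+1}\mid y_1^n)},\tag{1}
$$
where the supremum runs over all such models.

Prediction without mixing assumptions was first studied in this form by Falahatgar et al. (2016), who found the rate $\log\log n/n$ for two-state Markov chains. Han, Jana and Wu (2023) obtained $(k^2/n)\log(n/k^2)$ for $k\ge3$ states. Han, Jiang and Wu (2024) obtained $k(k+\ell)\log n/n$, for large $n$, for hidden Markov models with $k$ states and $\ell$ letters. The last two rates come from universal compression, and equal the number of parameters times $\log n/n$.

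For the other classical hidden-state model, the linear Gaussian one, the question has remained open as far as we know. The classical results on final prediction error (Akaike, 1969; Ing and Wei, 2005) concern a fixed process. Tsiamis and Pappas (2020) and Ghai et al. (2020) prove polylogarithmic square-loss regret against the Kalman filter, with constants that depend on its stability. Rashidinejad, Jiao and Russell (2020) remove this dependence for diagonalizable filters with real eigenvalues, under bounds on the parameters. These results do not give a bound that is uniform over the class.

We prove that, for fixed $m$ and $d$ and as $n\to\infty$,
$$
R_n(m,d)\sim\Big\lfloor\frac d2\Big\rfloor\frac{\log n}{n}\quad(d\ge2),\qquad\qquad R_n(m,1)\asymp\frac{\log\log n}{n}.\tag{2}
$$
Moreover, there is a universal constant $C$ such that, for $d\ge2$, $n\ge3$ and $n\ge Cd(md+\log n)\log n$,
$$
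\frac{d\log n+md^2+m^2}{C}\ \le\ nR_n(m,d)\ \le\ \Big\lfloor\frac d2\Big\rfloor\log n+C(md^2+m^2)\log(m+\log n).\tag{3}
$$
Both statements follow from Theorems 3.4, 4.1 and 4.2. The model has $2md+m(m+1)/2$ free parameters, yet the leading constant in (2) does not depend on $m$. Our results are statistical, and we make no claim of computational efficiency.

## 2. Preliminaries

Logarithms are natural and $h$ denotes differential entropy. The letter $C$ denotes a universal constant that may change from line to line.

### 2.1. State-space models

We write the models in innovation form,
$$
x_{t+1}=Ax_t+Ke_t,\qquad y_t=Hx_t+e_t,\qquad x_t\in\mathbb R^d,\ t\ge1.\tag{4}
$$
The supremum in (1) is over all the laws that satisfy the following condition.

**(H)** The sequence $(y_t)$ is stationary, centered and Gaussian, and satisfies (4). The $e_t$ are iid $\mathcal N(0,\Sigma)$ with $\Sigma\succ0$, and are independent of $x_1$. The matrices $A$ and $A-KH$ have spectral radius at most one.

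The usual model, with a stable state equation and an independent nondegenerate observation noise, satisfies **(H)**. It suffices to take for $x_t$ the steady-state Kalman prediction of the state (Anderson and Moore, 1979). Sinusoids with Gaussian amplitudes observed in white noise also satisfy **(H)**, with $K=0$.

### 2.2. The Kalman recursions

Let $\Theta$ be the set of all $\theta=(F,K,H,s)$ such that $F$ has spectral radius at most one. Each $\theta$ defines a recursion, its residuals and their scatter matrices:
$$
s_1=s,\qquad s_{t+1}=Fs_t+Ky_t,\qquad e_t(\theta)=y_t-Hs_t,\qquad S_t(\theta)=\sum_{i\le t}e_i(\theta)e_i(\theta)^\top.
$$
The true recursion $\theta^*=(A-KH,K,H,x_1)$ has $e_t(\theta^*)=e_t$.

We identify a sequence $(u_t)_{t\ge1}$ with the formal series $\sum_tu_tz^{t-1}$. We write $\|u\|_t$ and $\langle\cdot,\cdot\rangle_t$ for the Euclidean norm and inner product of the first $t$ terms. For a polynomial $\varphi$, $\|\varphi\|$ is the Euclidean norm of all its coefficients. For a scalar series $f$, $|f|_1$ is the sum of the moduli of its first $n$ coefficients. Thus $|ff'|_1\le|f|_1|f'|_1$, and $\|fu\|_t\le|f|_1\|u\|_t$ for $t\le n$. In this notation,
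$$
e(\theta)=\frac{G_\theta\,y-g_\theta}{b_\theta},\tag{5}
$$
where
$$
b_\theta=\det(I-zF),\qquad G_\theta=b_\theta I-zH\operatorname{adj}(I-zF)K,\qquad g_\theta=H\operatorname{adj}(I-zF)s.
$$
The degrees of $b_\theta$ and $G_\theta$ are at most $d$, and that of $g_\theta$ is less than $d$.

Since $\Sigma$ is unknown, we condition on $n_0$ initial observations and use Student densities, in the manner of Liang and Barron (2004). If $S_{n_0}(\theta)\succ0$, the recursion $\theta$ predicts at time $t>n_0$ with
$$
q_t^\theta(y_t)=\frac{\Gamma(t/2)}{\pi^{m/2}\Gamma((t-m)/2)}\,\frac{\big(1+e_t(\theta)^\top S_{t-1}(\theta)^{-1}e_t(\theta)\big)^{-t/2}}{\det S_{t-1}(\theta)^{1/2}}.
$$
The product telescopes. With $\Gamma_m$ the multivariate gamma function,
$$
Q_\theta:=\prod_{t=n_0+1}^nq_t^\theta(y_t)=\frac{\Gamma_m(n/2)}{\pi^{m(n-n_0)/2}\,\Gamma_m(n_0/2)}\,\frac{\det S_{n_0}(\theta)^{n_0/2}}{\det S_n(\theta)^{n/2}}.\tag{6}
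$$

**Lemma 2.1.** *If $n_0\ge2(m+1)$, then $\mathbb E[-\log Q_{\theta^*}]\le(n-n_0)h(e_1)+m(m+1)\log(n/n_0)$.*

*Proof.* Let $\psi_m(x)=(\log\Gamma_m)'(x)=\sum_{i=0}^{m-1}\psi(x-i/2)$, where $\psi$ is the digamma function. The Wishart matrix $S_t(\theta^*)$ satisfies $\mathbb E\log\det S_t(\theta^*)=\log\det(2\Sigma)+\psi_m(t/2)$. By (6),
$$
\mathbb E[-\log Q_{\theta^*}]-(n-n_0)h(e_1)=\Phi(n/2)-\Phi(n_0/2),
$$
where $\Phi(x)=x\psi_m(x)-\log\Gamma_m(x)-mx$. Since $\psi'(x)\le1/(x-1)$ for $x>1$, we have $\Phi'(x)=x\psi_m'(x)-m\le m(m+1)/x$ for $x\ge m+1$. Integrating gives the result. ∎

### 2.3. Three classical inequalities

We use the following facts.

**(Q)** If $Z$ is a standard Gaussian vector and $B$ is symmetric, then with probability at least $1-2e^{-x}$,
$$
|Z^\top BZ-\operatorname{tr}B|\le2\|B\|_F\sqrt x+2\|B\|_{\rm op}\,x
$$
(see Boucheron, Lugosi and Massart, 2013, Example 2.12).

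**(W)** If $N\ge p\ge2$, then $N$ real polynomials of degree at most $D$ in $p$ variables realize at most $(50DN/p)^p$ sign patterns in $\{-,0,+\}^N$. This is Warren's bound (see Matoušek, 2002, Theorem 6.2.1).

**(E)** If $Z$ is standard Gaussian in $\mathbb R^N$ and independent of $(U,V)$, then
$$
|h(U+Z)-h(V+Z)|\le C\big(\sqrt N+\|U\|_{L^2}+\|V\|_{L^2}\big)\|U-V\|_{L^2}
$$
(Polyanskiy and Wu, 2016).

## 3. Aggregation of the plausible recursions

In this section we set $n_0=\lceil n/\log n\rceil$ and $k=2d$. We assume that
$$
n\ge3,\qquad n\ge C_0\,d(md+\log n)\log n,\tag{7}
$$
where $C_0$ is a large universal constant. In particular $n$ is large.

We first show that a recursion which is close to the true one up to time $n_0$ stays close up to time $n$. We then show that only about $n^{\lfloor d/2\rfloor}$ distinguishable recursions fit the first $n_0$ observations. The predictor aggregates them.

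### 3.1. Extrapolation properties

Let $\varepsilon_t=\Sigma^{-1/2}e_t$. Let $\mathcal U$ be the set of scalar sequences
$$
u=\frac{f^\top\varepsilon+g}{c},
$$
where

- $f\in\mathbb R^m[z]$ has degree at most $k$ and $f(0)=0$;
- $g\in\mathbb R[z]$ has degree less than $k$;
- $c=\prod_{j\le k}(1-\lambda_jz)$ is a real polynomial with all $|\lambda_j|\le1$.

The set $\mathcal U$ is closed under multiplication by real numbers. For fixed $(c,f,g)$, the term $u_t$ depends only on $\varepsilon_1,\dots,\varepsilon_{t-1}$.

By (4), $y=e+H(I-zA)^{-1}(x_1+zKe)$. Substituting this in (5), with common denominator $c=b_\theta\det(I-zA)$, we obtain
$$
w^\top\big(e-e(\theta)\big)\in\mathcal U\qquad\text{for all }\theta\in\Theta,\ w\in\mathbb R^m.\tag{8}
$$
The set $\mathcal U$ involves only the white noise $\varepsilon$. This is why the parameters of the true model will not appear in our bounds.

**Proposition 3.1.** *There is a random variable $\Xi\ge\log n$ with $\mathbb E\log\Xi\le Cd\log(m+\log n)$ such that, almost surely, for all $u\in\mathcal U$, $v\in\mathbb R^m$ and $t\in\{n_0,n\}$,*
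$$
\|u\|_n\le\Xi\,\|u\|_{n_0},\tag{9}
$$
$$
\|v^\top\varepsilon\|_t^2\le(1+\Xi/t)\,\|v^\top\varepsilon-u\|_t^2.\tag{10}
$$

Inequality (9) is a version, for noise-driven sequences, of Turán's inequality for exponential sums (see Erdélyi, 2016). As in Turán's method, we multiply by a suitable multiple of $c$. This step is deterministic.

**Lemma 3.2.** *Let $\ell\ge1$ be an integer with $k\ell<n_0$. Suppose that every $\varphi\in\mathbb R^m[z]$ of degree at most $k\ell$ satisfies*
$$
\|\varphi^\top\varepsilon\|_n\le\sigma_+\|\varphi\|,\qquad\sum_{k\ell<t\le n_0}(\varphi^\top\varepsilon)_t^2\ge\sigma_-^2\|\varphi\|^2,\tag{11}
$$
*with $\sigma_->0$. Then, for all $u\in\mathcal U$ and $v\in\mathbb R^m$,*
$$
\|u\|_n\le2^k\Big(1+\frac{\sigma_+}{\sigma_-}\Big)\binom{\lfloor n/\ell\rfloor+k}{k}\|u\|_{n_0},\qquad\|v^\top\varepsilon-u\|_{n_0}\ge2^{-k}\sigma_-\|v\|.
$$

*Proof.* Put $c_\ell=\prod_j(1-\lambda_j^\ell z^\ell)$. Then $|c_\ell|_1\le2^k$, and $c_\ell/c$ is a real polynomial of degree at most $k(\ell-1)$ with constant term $1$. We have
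$$
c_\ell u=\varphi^\top\varepsilon+gc_\ell/c,\qquad\varphi=fc_\ell/c.
$$
Here $\deg\varphi\le k\ell$, and the sequence $gc_\ell/c$ vanishes after time $k\ell$. By (11),
$$
\sigma_-\|\varphi\|\le\|c_\ell u\|_{n_0}\le2^k\|u\|_{n_0},\qquad\|c_\ell u\|_n\le\|c_\ell u\|_{n_0}+\sigma_+\|\varphi\|.
$$
The coefficients of $1/c_\ell$ are dominated by those of $(1-z^\ell)^{-k}$, so $|1/c_\ell|_1\le\binom{\lfloor n/\ell\rfloor+k}{k}$. This gives the first inequality.

For the second, write $v^\top\varepsilon-u=((cv-f)^\top\varepsilon-g)/c$ and repeat the lower bound. Now $\varphi(0)=v$, so $\|\varphi\|\ge\|v\|$. ∎

*Proof of Proposition 3.1.*

*Step 1: condition (11) for long filters.* Let $C_1$ be a large universal constant, and take
$$
\ell=\Big\lfloor\frac{n_0}{C_1k(m+\log n)}\Big\rfloor,\qquad L=k\ell.
$$
Then $L\le n_0/100$, and $\ell\ge1$ by (7). Consider the three sets of times
$$
I_0=[1,n],\qquad I_1=(L,n_0-L],\qquad I_2=[1,n_0]\setminus I_1.
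$$
For such a set $I$, let $\varepsilon_I$ be $\varepsilon$ with the terms outside $I$ replaced by zero. If $\deg\varphi\le L$, Parseval's identity gives
$$
\|\varphi^\top\varepsilon_I\|^2=\int_0^{2\pi}\varphi(e^{i\omega})^\top M_I(\omega)\,\overline{\varphi(e^{i\omega})}\,\frac{d\omega}{2\pi},\qquad M_I(\omega)=\sum_{\substack{s,t\in I\\|s-t|\le L}}\varepsilon_s\varepsilon_t^\top e^{i(s-t)\omega}.
$$
For a unit vector $w\in\mathbb C^m$, the number $w^*M_I(\omega)w$ is a real quadratic form in $\varepsilon$ with mean $|I|$. Its matrix has operator norm at most $2L+1$ and squared Frobenius norm at most $|I|(2L+1)$.

Apply **(Q)** with $x=C(m+\log n)$, for $w$ in a $1/4$-net of the sphere with at most $9^{2m}$ points, and for $7L$ equally spaced values of $\omega$. Passing to all $w$ costs a factor $2$. Passing to all $\omega$ costs another factor $2$, by Bernstein's inequality for trigonometric polynomials. Hence, if $C_1$ is large, there is an event $\mathcal E_1$ of probability at least $1-1/n$ on which
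$$
\Big|\|\varphi^\top\varepsilon_I\|^2-|I|\,\|\varphi\|^2\Big|\le\frac{\max(|I|,n_0)}{100}\|\varphi\|^2
$$
for the three sets $I$ and all $\varphi$ of degree at most $L$.

On $(L,n_0]$ we have $\varphi^\top\varepsilon=\varphi^\top\varepsilon_{I_1}+\varphi^\top\varepsilon_{I_2}$, and the first summand is supported in this interval. Since $\sqrt{0.97}-\sqrt{0.03}>1/2$, condition (11) holds on $\mathcal E_1$ with $\sigma_+=2\sqrt n$ and $\sigma_-=\sqrt{n_0}/2$. Moreover,
$$
\binom{\lfloor n/\ell\rfloor+k}{k}\le\big(e(1+n/L)\big)^k,\qquad\frac nL\le2C_1(m+\log n)\log n.
$$
By Lemma 3.2, (9) holds on $\mathcal E_1$ with the factor $(m+\log n)^{Ck}$.

*Step 2: correlations with the noise.* Suppose that $\mathcal E_1$ holds, $t\in\{n_0,n\}$ and $\|u\|_t=1$. Applying (11) to $cu=f^\top\varepsilon+g$ gives
$$
\sigma_-\|f\|\le2^k,\qquad\|g\|\le2^k+\sigma_+\|f\|.
$$
So all the coefficients of $(c,f,g)$ are bounded by $n^k$.

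A tuple $(c,f,g,v)$ with $\|v\|=1$ has at most $4mk$ real coordinates. Cut the cube of half-side $n^k$ into cells of side $n^{-3k}$. In each cell that contains an admissible tuple, choose one. This deterministic family has at most $\exp(Cmk^2\log n)$ members.

For a member $(c',f',g',v')$ with associated sequence $u'$, the variable $\exp(\langle v'^\top\varepsilon,u'\rangle_t-\|u'\|_t^2/2)$ has mean one, because $u'$ is predictable. By Markov's inequality, there is an event $\mathcal E_2$ of probability at least $1-1/n$ on which
$$
\langle v'^\top\varepsilon,u'\rangle_t\le\|u'\|_t^2/2+Cmk^2\log n
$$
for all members and both values of $t$.

Take the member in the cell of $(c,f,g,v)$. We have $|1/c'|_1\le n^k$ and
$$
u'-u=\frac{(f'-f)^\top\varepsilon+(g'-g)+(c-c')u}{c'}.
$$
Thus $\|u'-u\|_t\le1/n$ and $\|(v'-v)^\top\varepsilon\|_t\le1/n$ on $\mathcal E_1$. By homogeneity, on $\mathcal E_1\cap\mathcal E_2$,
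$$
|\langle v^\top\varepsilon,u\rangle_t|\le Cmk^2\log n\,\|u\|_t\qquad\text{for all }u\in\mathcal U,\ \|v\|=1.
$$
It follows that
$$
\|v^\top\varepsilon\|_t^2-\|v^\top\varepsilon-u\|_t^2=2\langle v^\top\varepsilon,u\rangle_t-\|u\|_t^2\le(Cmk^2\log n)^2.
$$
Lemma 3.2 also gives $\|v^\top\varepsilon-u\|_t^2\ge4^{-k-1}t/\log n$. Therefore $\Xi=(m+\log n)^{Ck}$ satisfies (9) and (10) on $\mathcal E_1\cap\mathcal E_2$.

*Step 3: the exceptional event.* Outside $\mathcal E_1\cap\mathcal E_2$ we use Lemma 3.2 with $\ell=1$ and $\sigma_+=\sqrt{k+1}\,\|\varepsilon\|_n$. For $\sigma_-$ we take the least singular value of the square matrix with rows
$$
(\varepsilon_t^\top,\dots,\varepsilon_{t-k}^\top),\qquad t=(k+1)i,\quad1\le i\le m(k+1).
$$
These times are at most $n_0$ by (7), and the matrix has iid standard Gaussian entries. Considering the distance from each row to the span of the others gives $\mathbb P(\sigma_-\le x)\le n^{3/2}x$.

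By Lemma 3.2, (9) and (10) hold with $\Xi=n^{Ck}(1+\sigma_+/\sigma_-)^2$. The logarithm of this quantity has $L^2$ norm at most $Ck\log n$. The exceptional event has probability at most $2/n$, so by the Cauchy–Schwarz inequality it contributes at most $Ck$ to $\mathbb E\log\Xi$. ∎

### 3.2. Counting the recursions

The residuals are polynomials in $\theta$ of degree about $n$. A direct count of sign patterns, as in Goldberg and Jerrum (1995), would therefore cost $\log n$ for each parameter. The next result reduces the degree to a logarithmic one, once the eigenvalues of $F$ have been coarsely located.

**Proposition 3.3.** *Fix the data, an $m\times m$ matrix $W$, and numbers $0<\tau\le1$ and $B,\Delta\ge1$. Suppose that $\theta_1,\dots,\theta_M\in\Theta$ satisfy*
$$
\|We(\theta_i)\|_{n_0}\le B,\qquad\tau\le\|W(e(\theta_i)-e(\theta_j))\|_{n_0}\le\Delta\quad(i\ne j).
$$
*Then*
$$
\log M\le\lfloor d/2\rfloor\log n+Cmd\Big(\log\frac{2md\Delta}{\tau}+\log\log\frac{nB}{\tau}\Big).
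$$

*Proof.* The residuals are continuous in $\theta$ and invariant under a change of basis of the state. Stable matrices with distinct eigenvalues are dense among the admissible $F$, and each of them is similar to a companion matrix. Replacing $(B,\Delta,\tau)$ by $(2B,2\Delta,\tau/2)$, we may thus assume that $F$ is a companion matrix. Then $\theta$ has $p=2d+2md\le4md$ free coordinates, and $b_\theta$ is affine in them.

*Locating the eigenvalues.* Let $j_0=\lceil\log_2n\rceil$. Split the closed unit disc into the annuli $2^{-j-1}<1-|\lambda|\le2^{-j}$, $0\le j<j_0$, and a last annulus $1-|\lambda|\le2^{-j_0}$.

In annulus $j$, choose a net of precision $2^{-j}/(8d)$ with at most $Cd^22^j$ points. For its real points, choose a real net of the same precision with at most $Cd$ points. If $\lambda'$ is the net point attached to $\lambda$, then
$$
\Big|\frac{1-\lambda z}{1-\lambda'z}-1\Big|_1\le|\lambda-\lambda'|\min\Big(n,\frac1{1-|\lambda'|}\Big)\le\frac1{4d}.
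$$
Round the real eigenvalues of $F$ to real net points, and the conjugate pairs to conjugate pairs. This gives a real polynomial $\beta=\prod_{j\le d}(1-\lambda_j'z)$ such that
$$
|1-b_\theta/\beta|_1\le e^{1/4}-1<1/2.
$$
There are at most $Cd^2n$ choices for a conjugate pair, and $Cd\log n$ for a real eigenvalue. So the number of possible $\beta$ is at most
$$
n^{\lfloor d/2\rfloor}(Cd\log n)^d.\tag{12}
$$

*Reducing the degree.* Fix $\beta$, and let $J=\lceil\log_2(16B/\tau)\rceil$. By (5),
$$
\tilde e(\theta):=\Big[1-\Big(1-\frac{b_\theta}\beta\Big)^J\Big]e(\theta)=\frac{\sum_{j=0}^{J-1}\beta^{J-1-j}(\beta-b_\theta)^j}{\beta^J}\,(G_\theta y-g_\theta).
$$
The right-hand side is a polynomial in $\theta\in\mathbb R^p$ of degree at most $J+d$. Each of its $m$ coordinates lies in the span of the sequences $z^jy^{(l)}/\beta^J$ and $z^j/\beta^J$, for $0\le j\le Jd$ and $1\le l\le m$. Hence $W\tilde e(\theta)$, restricted to $[1,n_0]$, lies in a fixed space of dimension $N\le m(m+1)(Jd+1)$.

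For the $\theta_i$ attached to $\beta$, we have $\|W(\tilde e(\theta_i)-e(\theta_i))\|_{n_0}\le2^{-J}\cdot2B\le\tau/8$. The mutual distances of the points $W\tilde e(\theta_i)$ therefore lie in $[\tau/4,3\Delta]$.

*Counting.* Take orthonormal coordinates in this space, centered at one of the points. Compare each coordinate with each multiple of $\tau/(8\sqrt N)$ in $[-3\Delta,3\Delta]$. This defines at most $49N^{3/2}\Delta/\tau$ polynomials in $\theta$.

Two of our points with the same sign pattern would be within $\tau/8$ of each other, so their patterns are distinct. By **(W)**, at most
$$
\big(C(J+d)N^{3/2}\Delta/\tau\big)^{4md}
$$
of the $\theta_i$ are attached to $\beta$. Multiplying by (12) gives the result. ∎

### 3.3. The procedure and its risk

Let $\Theta_0$ be the set of $\theta\in\Theta$ with rational entries, listed in a fixed order. It is dense in $\Theta$. Call $\theta\in\Theta_0$ *$r$-plausible* if
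$$
0\prec S_{n_0}(\theta)\preceq(1+r/n_0)\,S_{n_0}(\theta')\qquad\text{for all }\theta'\in\Theta_0.
$$

The procedure below combines three known devices: localization before discretization (Birgé, 1983), likelihood weighting of a bank of Kalman filters (Magill, 1965), and averaging over suffixes of the trajectory (Han, Jana and Wu, 2023).

> **Algorithm 1: aggregation of the plausible recursions**
>
> **Parameters:** the order $d$ and the sample size $n$.
>
> **Initialization:** observe $y_1^{n_0}$. For each $j\ge1$, with $r=2^j$:
>
> 1. Let $\theta_0$ be the first $r$-plausible element of $\Theta_0$, and set $W=(S_{n_0}(\theta_0)/n_0)^{-1/2}$.
> 2. Scan the $r$-plausible elements. Keep $\theta$ if $\|W(e(\theta)-e(\theta'))\|_{n_0}>r^{-3}$ for every $\theta'$ already kept.
> 3. Share the weight $1/(j(j+1))$ equally over the set $\mathcal N_r$ of kept recursions. If no element is $r$-plausible, give this weight to the standard Gaussian density.
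>
> **Recursion:** for $t=n_0+1,\dots,n$, let $q_t(\cdot\mid y_1^{t-1})$ be the weighted average of the densities $q_t^\theta$. Multiply each weight by $q_t^\theta(y_t)$ and normalize.
>
> **Output:** apply these rules to the suffixes of the sample, and return
> $$\hat q(\cdot\mid y_1^n)=\frac1{n-n_0}\sum_{t=n_0+1}^nq_t(\cdot\mid y_{n-t+2}^n).$$

Each $\mathcal N_r$ is finite, because the plausible residuals form a bounded set in a finite-dimensional space. All the steps are measurable, because $\Theta_0$ is countable.

**Theorem 3.4.** *Under* **(H)** *and (7), the risk of Algorithm 1 is at most*
$$
\frac{\lfloor d/2\rfloor\log n+C(md^2+m^2)\log(m+\log n)}{n}.
$$

The proof shows that the bound also holds against the stronger oracle that knows the initial state $x_1$.

*Proof.* Let $r=2^j$ satisfy $2\Xi\le r<4\Xi$, and let $\theta_0$, $W$ and $\mathcal N_r$ be the corresponding objects. Write $S_t^*=S_t(\theta^*)$. For $w\in\mathbb R^m$ and $\theta\in\Theta$, put
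$$
\xi=w^\top e,\qquad u=w^\top(e-e(\theta)).
$$
Then $u\in\mathcal U$ by (8), and $w^\top S_t(\theta)w=\|\xi-u\|_t^2$. Apply (10) to $u$, and then to the best multiple of $u$. For $t\in\{n_0,n\}$ we obtain
$$
S_t^*\preceq(1+\Xi/t)\,S_t(\theta),\qquad|\langle\xi,u\rangle_t|\le\sqrt{\Xi/t}\;\|\xi\|_t\|u\|_t.\tag{13}
$$

Since $S_{n_0}^*\succ0$ and $r>\Xi$, every $\theta\in\Theta_0$ close enough to $\theta^*$ is $r$-plausible. As $\mathcal N_r$ is finite, it contains some $\hat\theta$ with
$$
\|W(e-e(\hat\theta))\|_{n_0}\le r^{-3}.\tag{14}
$$
By density of $\Theta_0$, every $r$-plausible $\theta$ satisfies $S_{n_0}(\theta)\preceq(1+r/n_0)S_{n_0}^*$. Applying this and (13) to $\theta_0$ gives
$$
\frac{n_0}{2r}\,I\preceq WS_{n_0}^*W\preceq2rn_0\,I.\tag{15}
$$

*The size of $\mathcal N_r$.* For an $r$-plausible $\theta$, we have
$$
\|u\|_{n_0}^2\le2\langle\xi,u\rangle_{n_0}+(r/n_0)\|\xi\|_{n_0}^2.
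$$
By (13), this implies $\|u\|_{n_0}\le3\sqrt{r/n_0}\,\|\xi\|_{n_0}$. Summing the squares over the rows $w$ of $W$ and using (15), we get
$$
\|W(e-e(\theta))\|_{n_0}^2\le18mr^2.
$$
Comparison with $\theta_0$ also gives $\|We(\theta)\|_{n_0}^2\le2rmn$. We apply Proposition 3.3 with $\tau=r^{-3}$, $\Delta=9\sqrt m\,r$ and $B=\sqrt{2rmn}$. Since $r\ge\log n$, it yields
$$
\log|\mathcal N_r|\le\lfloor d/2\rfloor\log n+Cmd\log(mdr).\tag{16}
$$

*The loss of $\hat\theta$.* Take $\theta=\hat\theta$ and any $w$. By (14) and (15),
$$
\|u\|_{n_0}\le r^{-3}\sqrt{2r/n_0}\;\|\xi\|_{n_0}.
$$
We now use (9) and the inequalities $n/n_0\le\Xi\le r/2$. For $t\in\{n_0,n\}$, they give
$$
\|u\|_t\le\frac{\|\xi\|_t}{2r\sqrt t}.
$$
With the second part of (13), it follows that $\big|\|\xi-u\|_t^2-\|\xi\|_t^2\big|\le\|\xi\|_t^2/t$. In other words,
$$
(1-1/t)\,S_t^*\preceq S_t(\hat\theta)\preceq(1+1/t)\,S_t^*,\qquad t\in\{n_0,n\}.
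$$
Formula (6) then gives $\log(Q_{\theta^*}/Q_{\hat\theta})\le2m$.

*Aggregation.* The product $Q=\prod_{t=n_0+1}^nq_t(y_t\mid y_1^{t-1})$ is the mixture of the $Q_\theta$ under the initial weights. Hence $Q\ge Q_{\hat\theta}/(j(j+1)|\mathcal N_r|)$, and (16) gives, almost surely,
$$
\log\frac{Q_{\theta^*}}Q\le\lfloor d/2\rfloor\log n+Cmd\log(md\,\Xi).
$$
By Proposition 3.1 and Lemma 2.1,
$$
\mathbb E[-\log Q]-(n-n_0)h(e_1)\le\lfloor d/2\rfloor\log n+C(md^2+m^2)\log(m+\log n).\tag{17}
$$

Jensen's inequality and stationarity give
$$
\mathbb E[-\log\hat q(y_{n+1}\mid y_1^n)]\le\frac{\mathbb E[-\log Q]}{n-n_0}.
$$
On the other hand, $h(y_{n+1}\mid y_1^n)\ge h(y_{n+1}\mid y_1^n,x_1)=h(e_1)$. The risk is therefore at most the right-hand side of (17) divided by $n-n_0$. We conclude with $n/(n-n_0)\le1+C/\log n$. ∎

## 4. Lower bounds

For a prior on the model $P$, the minimax risk is at least the Bayes risk:
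$$
R_n(m,d)\ge h(y_{n+1}\mid y_1^n)-h(y_{n+1}\mid y_1^n,P).\tag{18}
$$
A model with fewer than $d$ states belongs to the class, after padding with zeros.

### 4.1. The cost of hidden frequencies

**Theorem 4.1.** *As $n\to\infty$, uniformly in $m\ge1$ and $2\le d\le2\log n$,*
$$
nR_n(m,d)\ge(1-o(1))\lfloor d/2\rfloor\log n,\qquad nR_n(m,1)\ge(1-o(1))\log\log n.
$$

We hide weak components in white noise, with a strength that makes them identifiable just after time $n$. Until then, the mixture over the prior is almost white. The underlying fact is that the output of a capacity-achieving code resembles noise (Shamai and Verdú, 1997; see also Reeves, Xu and Zadik, 2019).

*Proof.* We may take $m=1$, since adding independent white coordinates does not change (18).

*Reduction.* For a stationary law $P$, let $D_t(P)$ be the Kullback–Leibler divergence of the law of $y_1^t$ from the standard Gaussian law. The increment
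$$
D_{t+1}(P)-D_t(P)=\tfrac12\log(2\pi)+\tfrac12\mathbb Ey_1^2-h(y_{t+1}\mid y_1^t)
$$
is nondecreasing in $t$. The mixture $\bar P$ over the prior is also stationary. The right-hand side of (18) is the mean increment of $D_t(P)$ at time $n$, minus the increment of $D_t(\bar P)$. Thus, for any $n'>n$,
$$
R_n\ge\frac{\mathbb ED_n(P)}n-\frac{D_{n'}(\bar P)}{n'-n},\qquad D_{n'}(\bar P)=\mathbb ED_{n'}(P)-I(P;y_1^{n'}).\tag{19}
$$

*The dictionary.* If $d\ge2$, let $\nu=\lfloor d/2\rfloor$, $M=\lfloor n/\log^{16}n\rfloor$ and $\alpha=(\log^{10}n)/n$. Define
$$
\gamma_j(s)=\sqrt{2\alpha}\,e^{-\alpha|s|}\cos(\omega_js),\qquad\omega_j=1+\frac{j\log^{15}n}{n}\in[1,2],\qquad1\le j\le\nu M.
$$
This is the autocovariance of one coordinate of a damped planar rotation driven by isotropic noise.

If $d=1$, let $\nu=1$ and $M=\lfloor\log n/(40\log\log n)\rfloor$. Define the AR(1) autocovariances
$$
\gamma_j(s)=\sqrt{\alpha_j}\,e^{-\alpha_j|s|},\qquad\alpha_j=(\log n)^{-20j}\ge n^{-1/2},\qquad1\le j\le M.
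$$

In both cases, set
$$
\lambda=\log M,\quad\zeta=\lambda^{-1/3},\quad\eta=\log^{-3}n,\quad n'=\lceil(1+\sqrt\zeta)n\rceil,\quad a=2(1+\zeta)\sqrt{\lambda/n'}.
$$
For $t\in\{n,n'\}$, let $T_j$ be the $t\times t$ Toeplitz matrix of $\gamma_j$. We claim that, for large $n$,
$$
\Big|\frac{\operatorname{tr}(T_iT_j)}t-\mathbf 1_{i=j}\Big|\le\frac\eta\nu,\qquad a\|T_j\|_{\rm op}\le\frac\eta\nu.\tag{20}
$$

Indeed, $\operatorname{tr}(T_iT_j)/t=\sum_s(1-|s|/t)_+\gamma_i(s)\gamma_j(s)$. Dropping the triangular weight changes this sum by at most $C\log^{-10}n$. The unweighted sum is computed from
$$
\sum_{s\in\mathbb Z}e^{-x|s|}\cos(\omega s)=\frac{\sinh x}{\cosh x-\cos\omega}.
$$
For $i=j$, it equals $1+O(\alpha^2)$ or $1+O(\alpha_j^2)$. For $i<j$, it is $O(\alpha^2/|\omega_i-\omega_j|^2)$ or $O(\sqrt{\alpha_j/\alpha_i})$. All these errors are $O(\log^{-10}n)$. Finally, $a\|T_j\|_{\rm op}\le a\sum_s|\gamma_j(s)|\le C\log^{-9/2}n$. Since $\nu\le\log n$, (20) follows.

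*The prior.* Split the dictionary into $\nu$ groups of size $M$. Independently in each group $i$, draw a uniform index $j_i$. Let $y$ be standard white noise plus independent components with autocovariances $a\gamma_{j_1},\dots,a\gamma_{j_\nu}$. This model satisfies **(H)** with at most $d$ states.

The covariance matrix of $y_1^t$ is $I+a\sum_iT_{j_i}$. By (20), its eigenvalues lie in $[1,1+\eta]$. An eigenvalue $1+x$ contributes $(x-\log(1+x))/2$ to $D_t(P)$, which is between $(1-\eta)x^2/4$ and $x^2/4$. Using (20) again, and $\eta=o(\zeta)$, we get
$$
\frac{D_n(P)}n\ge(1-\eta)^2\frac{a^2\nu}4\ge\frac{\nu\lambda}{n'},\qquad D_{n'}(P)\le(1+\eta)\frac{a^2\nu n'}4\le\nu\lambda(1+C\zeta).\tag{21}
$$

*Decoding at time $n'$.* With $y=y_1^{n'}$, let $U_j=a(y^\top T_jy-\operatorname{tr}T_j)$. Condition on the drawn indices. By (20), the mean of $U_j$ is $4\lambda(1+\zeta)^2+O(1)$ if $j$ was drawn, and $O(1)$ otherwise.

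As a quadratic form in a standard Gaussian vector, $U_j$ has Frobenius norm at most $2(1+\eta)^2(1+\zeta)\sqrt\lambda$ and operator norm at most $2\eta$. In a given group $i$, apply **(Q)** with $x=\lambda^{1/4}$ to the drawn index, and with $x=\lambda+\lambda^{1/4}$ to the others. With probability at least $1-4e^{-\lambda^{1/4}}$,
$$
U_{j_i}\ge4\lambda(1+\zeta)^2-C\lambda^{5/8},\qquad U_j\le4\lambda(1+\zeta)+C\lambda^{1/4}\quad(j\ne j_i).
$$
Since $\lambda\zeta=\lambda^{2/3}$, the largest $U_j$ in the group then identifies $j_i$, for large $n$.

By Fano's inequality and the independence of the indices, $I(P;y_1^{n'})\ge\nu(\lambda-1)$. With (21), this gives $D_{n'}(\bar P)\le C\nu\lambda\zeta$. Substituting in (19),
$$
R_n\ge\frac{\nu\lambda}{n'}-\frac{C\nu\lambda\zeta}{n\sqrt\zeta}\ge\frac{\nu\lambda}n\big(1-C\sqrt\zeta\big).
$$
It remains to note that $\lambda\sim\log n$ if $d\ge2$, and $\lambda\sim\log\log n$ if $d=1$. ∎

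### 4.2. The cost of the dimensions

**Theorem 4.2.** *If $n\ge m+2d$, then*
$$
nR_n(m,d)\ge\max\big\{m\lfloor d/2\rfloor^2,\ \lfloor m/2\rfloor^2/4\big\}.
$$

A quadratic dependence on the order is known for least squares with multiple unit roots (Wei, 1987). A related lower bound, for prediction on a fresh trajectory, is due to Tu, Frostig and Soltanolkotabi (2024). Here the quadratic term comes from the extrapolation of polynomials.

*Proof.* For a space $V$ of sequences, let $\mathcal G(V)$ be the ratio of its Gram determinants on $\{1,\dots,n+1\}$ and on $\{1,\dots,n\}$. Consider a regression on a basis of $V$, with unit noise and iid $\mathcal N(0,\sigma^2)$ coefficients. Its predictive variance at time $n+1$ is at least one. It increases to $\mathcal G(V)$ as $\sigma\to\infty$, when the denominator of $\mathcal G(V)$ is nonzero.

*The term in $m^2$.* Let the $y_t=(X_t,BX_t+\varepsilon_t)$ be iid, with $X_t$ standard Gaussian in dimension $m_1=\lfloor m/2\rfloor$. Give $B$ iid $\mathcal N(0,\sigma^2)$ entries. Letting $\sigma\to\infty$ in (18) yields
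$$
R_n\ge\frac{m-m_1}2\,\mathbb E\log\mathcal G,
$$
where $\mathcal G$ corresponds to the span of the coordinates of $X$. We have $\log\mathcal G\ge1-1/\mathcal G$. The latter is the leverage of $X_{n+1}$ among $n+1$ exchangeable vectors, so its mean is $m_1/(n+1)$. Hence $R_n\ge m_1^2/(4n)$.

*The term in $md^2$.* Let $\nu=\lfloor d/2\rfloor\ge1$. For $\omega\in\mathbb R^\nu$, let $A(\omega)$ be the block-diagonal matrix of planar rotations with angles $\omega_j$. Put $\omega^0=\kappa(1,\dots,\nu)$, with $\kappa>0$ small, and $\chi=(1,0,\dots,1,0)^\top\in\mathbb R^{2\nu}$. Consider
$$
x_t=A(\omega^0+\delta/\Lambda)^t(\Lambda\xi+\xi'),\qquad y_t^{(1)}=\chi^\top x_t+\varepsilon_t^{(1)},\qquad y_t^{(i)}=\frac{\beta_i^\top x_t}\Lambda+\varepsilon_t^{(i)}\quad(2\le i\le m).
$$
Here $\xi$ and $\varepsilon$ are standard Gaussian, and $\xi'$, $\delta$ and the $\beta_i$ have iid $\mathcal N(0,\sigma^2)$ entries, all independent. We replace $(\delta,\beta)$ by zero when its norm exceeds $\sqrt\Lambda$. Given $(\delta,\beta)$, the model satisfies **(H)** with $K=0$.

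Define
$$
V_1=\operatorname{span}\{\cos\omega_j^0t,\ \sin\omega_j^0t\}_{j\le\nu},\qquad V_2=V_1+\operatorname{span}\{t(\xi_{j,1}\sin\omega_j^0t+\xi_{j,2}\cos\omega_j^0t)\}_{j\le\nu}.
$$

Knowing $(\delta,\beta)$, one can estimate the state by least squares from the first output. As $\Lambda\to\infty$, the resulting mean square prediction errors tend to $\mathcal G(V_1)$ for the first output and to $1$ for the others. The convergence is uniform in $(\delta,\beta)$. Therefore
$$
\limsup_{\Lambda\to\infty}h(y_{n+1}\mid y_1^n,P)\le\frac m2\log(2\pi e)+\frac12\log\mathcal G(V_1).
$$

To bound $h(y_{n+1}\mid y_1^n)$ from below, condition on $\xi$ and subtract $\Lambda\chi^\top A(\omega^0)^t\xi$ from the first output. As $\Lambda\to\infty$, the remaining signals converge in $L^2$ on $[1,n+1]$. Given $\xi$, the limits are independent Gaussian regressions, on $V_2$ for the first output and on $V_1$ for the others. By **(E)**, the conditional entropies converge. Letting then $\sigma\to\infty$ and $\kappa\to0$, Fatou's lemma and (18) give
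$$
R_n\ge\frac12\,\mathbb E\lim_{\kappa\to0}\big[\log\mathcal G(V_2)-\log\mathcal G(V_1)+(m-1)\log\mathcal G(V_1)\big],\tag{22}
$$
provided that the limits exist, which we now check.

The space $V_2$ is spanned by $3\nu$ fixed analytic functions of $x=\kappa t$. Their Wronskian at $0$ is a polynomial in $\xi$. To see that it is not identically zero, choose the additional functions to be $x\sin jx$ for $j\le\lceil\nu/2\rceil$, and $x\cos jx$ otherwise. By parity, the Wronskian then factors, up to a nonzero constant, into two confluent Vandermonde determinants in the nodes $j^2$.

Hence, almost surely, there is a basis of the form $x^i+O(x^{3\nu})$, $0\le i<3\nu$. It follows that $V_2$ converges to the polynomials of degree less than $3\nu$. In the same way, $V_1$ converges to the polynomials of degree less than $2\nu$.

The monic orthogonal polynomial of degree $j$ on $\{1,\dots,n\}$ has squared norm $(n+j)!/(n-j-1)!$, times a factor that depends only on $j$ (Szegő, 1975, Section 2.8). Degree $j$ thus contributes
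$$
\log\frac{n+1+j}{n-j}\ge\frac{2j+1}{2n}
$$
to $\log\mathcal G$. By (22),
$$
R_n\ge\frac{5\nu^2+4(m-1)\nu^2}{4n}\ge\frac{m\nu^2}n.\qquad∎
$$

Theorems 3.4 and 4.1 give (2). The lower bound in (3) follows from Theorems 4.1 and 4.2 when $d\le2\log n$, and from Theorem 4.2 alone otherwise.

## 5. Discussion

### 5.1. Comparison with universal compression

Han, Jiang and Wu (2024) bound the prediction risk by the redundancy divided by $n$, plus a memory term. They show that this is tight up to constants for finite hidden Markov models.

The redundancy of our class is infinite, because the scale of the observations is unrestricted. Even on a compact regular subclass of full dimension, it grows at least like $(md+m(m+1)/4)\log n$ (Rissanen, 1986). By (2), the ratio between this redundancy and $nR_n$ is unbounded as $m$ grows. A short initial segment pays for all the parameters, except for the location of the components that it fails to detect.

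### 5.2. Well-conditioned models

The models used in Theorem 4.1 have a stable state matrix and independent state and observation noises. Their spectral densities are within a factor $1+\log^{-3}n$ of that of white noise. Hence (2) is unchanged if one restricts the class to such noises, or to spectral densities within a fixed factor greater than one of white noise.

### 5.3. Unknown order and nonstationary data

The order $d$ need not be known. Mixing the initial weights over $d$, with weights $1/(d(d+1))$, adds at most $2\log(d+1)$ to (17). One procedure then satisfies Theorem 3.4 for every order allowed by (7).

Stationarity was used in the upper bound only to pass from (17) to the last observation. The cumulative bound (17) holds for every initial state, including when $A$ has Jordan blocks on the unit circle.

## 6. Conclusion

We have determined the minimax risk of predicting an unknown Gaussian state-space model of fixed dimensions. It is $\lfloor d/2\rfloor\log n/n$ to first order for $d\ge2$, and of order $\log\log n/n$ for $d=1$. Three questions remain: the exact constant for $d=1$, the factor $\log(m+\log n)$ in (3) when the dimensions grow, and whether the optimal constant can be attained in time polynomial in $n$, $m$ and $d$.

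## References

Akaike, H. (1969). Fitting autoregressive models for prediction. *Ann. Inst. Statist. Math.* 21.

Anderson, B. D. O. and Moore, J. B. (1979). *Optimal Filtering*. Prentice-Hall.

Birgé, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete* 65.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Erdélyi, T. (2016). Inequalities for exponential sums. arXiv:1602.02315.

Falahatgar, M., Orlitsky, A., Pichapati, V. and Suresh, A. T. (2016). Learning Markov distributions: does estimation trump compression? *ISIT*.

Ghai, U., Lee, H., Singh, K., Zhang, C. and Zhang, Y. (2020). No-regret prediction in marginally stable systems. *COLT*.

Goldberg, P. W. and Jerrum, M. R. (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* 18.

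Han, Y., Jana, S. and Wu, Y. (2023). Optimal prediction of Markov chains with and without spectral gap. *IEEE Trans. Inform. Theory* 69. arXiv:2106.13947.

Han, Y., Jiang, T. and Wu, Y. (2024). Prediction from compression for models with infinite memory, with applications to hidden Markov and renewal processes. *COLT*. arXiv:2404.15454.

Ing, C.-K. and Wei, C.-Z. (2005). Order selection for same-realization predictions in autoregressive processes. *Ann. Statist.* 33.

Liang, F. and Barron, A. (2004). Exact minimax strategies for predictive density estimation, data compression, and model selection. *IEEE Trans. Inform. Theory* 50.

Magill, D. T. (1965). Optimal adaptive estimation of sampled stochastic processes. *IEEE Trans. Automat. Control* 10.

Matoušek, J. (2002). *Lectures on Discrete Geometry*. Springer.

Polyanskiy, Y. and Wu, Y. (2016). Wasserstein continuity of entropy and outer bounds for interference channels. *IEEE Trans. Inform. Theory* 62.

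Rashidinejad, P., Jiao, J. and Russell, S. (2020). SLIP: learning to predict in unknown dynamical systems with long-term memory. *NeurIPS*. arXiv:2010.05899.

Reeves, G., Xu, J. and Zadik, I. (2019). The all-or-nothing phenomenon in sparse linear regression. *COLT*.

Rissanen, J. (1986). Stochastic complexity and modeling. *Ann. Statist.* 14.

Shamai, S. and Verdú, S. (1997). The empirical distribution of good codes. *IEEE Trans. Inform. Theory* 43.

Szegő, G. (1975). *Orthogonal Polynomials*, 4th edition. American Mathematical Society.

Tsiamis, A. and Pappas, G. (2020). Online learning of the Kalman filter with logarithmic regret. arXiv:2002.05141.

Tu, S., Frostig, R. and Soltanolkotabi, M. (2024). Learning from many trajectories. *J. Mach. Learn. Res.* 25. arXiv:2203.17193.

Wei, C.-Z. (1987). Adaptive prediction by least squares predictors in stochastic regression models with applications to time series. *Ann. Statist.* 15.
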